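\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PI}{\textsc{Pattern Identification}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{Separating Strings and Coloring Hypergraphs Approximately When a Few Patterns Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \PI{} we seek wildcard patterns that together match $m$ good strings and match no bad string. One pattern per good string always works. We ask how much better an algorithm can do when a fixed number $k$ of patterns is known to suffice. For every fixed $\eps>0$, and for any alphabet and string length, we find $O(m^{1-1/k^2}N^{\eps})$ patterns in time $2^{O(N^\eps)}$, where $N$ is the input size.

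For strings with boundedly many non-base symbols, the problem is hypergraph coloring. We color $k$-colorable hypergraphs with $m$ vertices and any fixed rank $r$ using $O(m^{1-1/(2k-1)})$ colors in time $2^{O(m^\eps)}$. For $k=2$ the exponent is $2/3$ at every rank, whereas the classical polynomial-time exponent $1-1/r$ tends to $1$.

For $k$-colorable graphs we use $O(m^{1-1/\log_2k+\eps})$ colors in randomized quasi-polynomial time. The known polynomial-time exponents are $1-\Theta(1/k)$. The order $1/\log k$ is optimal for randomized quasi-polynomial algorithms, unless they achieve $O(m^\eps)$ colors for all fixed $k$ and $\eps$.
\end{abstract}

\section{Introduction}

A set of patterns is useful as a description of data only if it is much smaller than the data. Lancia, Mathieson and Moscato~\cite{LMM} formalized the search for such descriptions and showed that finding a smallest one is hard under many parameterizations. Their open questions concern a small number of patterns, strings that are nearly constant, and the role of the number of good strings. We study approximation in this setting, for two reasons:
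\begin{enumerate}
\item it measures how far an algorithm can get beyond listing the data, and
\item for nearly constant strings it is the approximate coloring problem for graphs and hypergraphs.
\end{enumerate}

\subsection{The Central Problem}

A pattern is a string in which some positions hold a wildcard. We are given a set $G$ of $m$ good strings and a set $B$ of bad strings. We are promised that some $k$ patterns together match all of $G$ and nothing in $B$, where $k$ is a constant. Finding these patterns is NP-hard already for $k=2$~\cite{PV}. On the other hand, $G$ is itself a solution with $m$ patterns.

Can we find $m^{1-a}$ patterns, where $a>0$ depends on $k$ alone? Exhaustive search on blocks of $m^\eps$ strings gives $O(m^{1-\eps})$ patterns in $2^{O(m^\eps)}$ trials, so its saving vanishes as the running time is reduced. For inputs of size polynomial in $m$, we obtain a saving that does not vanish.

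\subsection{Small Strings and Coloring}

A string is $d$-small if at most $d$ of its symbols differ from a fixed base symbol. For such strings, a subset of $G$ can share a pattern exactly when it is independent in a certain hypergraph with edges of size at most $2d+1$. Conversely, every hypergraph with bounded edge size can be encoded by small strings (Lemma~\ref{lem:equiv}).

The classical coloring algorithms weaken in two ways. Their saving in the exponent is inversely proportional to the edge size, and it is inversely proportional to the number of colors. The first weakness matters most for patterns, because our treatment of general strings produces edges of arbitrarily large constant size. We remove the first in subexponential time, and for graphs we reduce the second to a logarithm in quasi-polynomial time.

\subsection{Our Contribution}

Table~\ref{tab:results} lists the results. None of the algorithms runs in polynomial time. The graph algorithm is randomized and the others are deterministic.

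\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllr@{}}\toprule
Input & Patterns or colors & Time & Theorem\\\midrule
Arbitrary strings & $O(m^{1-1/k^2}N^\eps)$ & $2^{O(N^\eps)}$ & \ref{thm:general}\\
Hypergraphs of rank $r$ & $O(m^{1-1/(2k-1)})$ & $2^{O(m^\eps)}$ & \ref{thm:hyper}\\
Hypergraphs of rank $r$ & $O(m^{1-1/(1+4r\lceil r\ln k\rceil)})$ & $2^{O(m^\eps)}$ & \ref{thm:hyper}\\
Graphs & $O(m^{1-1/\log_2k+\eps})$ & $2^{(\log m)^{O(1)}}$ & \ref{thm:graph}\\\bottomrule
\end{tabular}
\caption{Results under the promise that $k$ patterns or colors suffice. The numbers $k,r,\eps$ are fixed, $m$ counts good strings or vertices, and $N$ is the input size. After polynomial-time preprocessing, the hypergraph bounds apply to $d$-small strings with $r=2d+1$.}
\label{tab:results}
\end{table}

For graphs, Theorem~\ref{thm:graph} gives sharper exponents for individual $k$. Up to $\eps$, they compare with the polynomial-time exponents of Halperin, Nathaniel and Zwick~\cite{HNZ} as follows.
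\begin{center}\small
\begin{tabular}{@{}lcccccc@{}}\toprule
$k$ & 4&5&6&7&8& large\\\midrule
\cite{HNZ} & 0.368&0.468&0.544&0.600&0.645&$1-\Theta(1/k)$\\
Theorem~\ref{thm:graph} & $1/3$&$3/8$&$8/17$&$20/41$&$9/17$&$\le 1-1/\log_2k$\\\bottomrule
\end{tabular}
\end{center}
This yields a dichotomy (Theorem~\ref{thm:dichotomy}). The best exponent attainable in randomized quasi-polynomial time is either $0$ for every $k$, or $1-\Theta(1/\log k)$.

The main tool for strings and hypergraphs is a decomposition theorem (Theorem~\ref{thm:structure}). It splits any distribution on $r$-tuples into pieces on which all noticeable correlations are detected by a list of $2^{O(m^\eps)}$ functions. Up to $\eps\log m$, the coordinates together lose at most twice as much entropy as the original tuple lacked relative to independence. The factor two does not depend on $r$, and this is the source of the exponent $1-1/(2k-1)$.

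\subsection{Related Work}

Over a binary alphabet, \PI{} is the consistency problem for $k$-term DNF, shown NP-hard by Pitt and Valiant~\cite{PV}. Khot and Saket~\cite{KS} show that learning two terms by any constant number of terms is hard. Alekhnovich \emph{et al.}~\cite{ABFKP} prove strong inapproximability for unbounded $k$, and Brand, Ganian and Simonov~\cite{BGS} study parameterized versions. Blum and Singh~\cite{BS} find $n^{O(k)}$ terms in polynomial time, where $n$ is the string length. That bound is useful when $m$ is large compared with $n$, whereas ours allows $n$ to be any fixed power of $m$.

Chen and Frieze~\cite{CF} and Alon \emph{et al.}~\cite{AKMR} color $2$-colorable hypergraphs of rank $r$ with $\tilde O(m^{1-1/r})$ colors in polynomial time. For $r=3$, semidefinite programming gives $\tilde O(m^{1/5})$ colors~\cite{KNS}, which is better than our bound. We know of no earlier exponent that stays away from $1$ as $r$ grows, even in time $2^{O(m^\eps)}$ with $\eps$ arbitrarily small.

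For $k$-colorable graphs, Wigderson~\cite{Wig} obtains the exponent $1-1/(k-1)$ and Karger, Motwani and Sudan~\cite{KMS} obtain $1-3/(k+1)$. The refinement in~\cite{HNZ} uses ideas of Blum~\cite{Blum} and of Alon and Kahale~\cite{AK}. We do not improve the bounds for $k=3$, for which see~\cite{KTY}.

Our graph algorithm follows the plan of Arora, Barak and Steurer~\cite{ABS}: decompose into pieces with few large eigenvalues, then enumerate an eigenspace as in Kolla~\cite{Kolla}. Arora and Ge~\cite{AG} apply such spectral conditions to coloring. We obtain polylogarithmically many large eigenvalues by allowing a small polynomial loss in degree. The density score we use for this is familiar in extremal graph theory; see Tomon~\cite{Tomon}.

The proof of the decomposition theorem borrows from several areas. Lemma~\ref{lem:split} adapts spatial coupling from coding theory~\cite{KRU}, in particular the shift argument of Yedla \emph{et al.}~\cite{YJNP}. Improving an entropy potential is in the spirit of Gowers \emph{et al.}~\cite{GGMT}. Lemma~\ref{lem:net} uses matrix multiplicative weights~\cite{AroraKale} as in the learning of quantum states~\cite{ACHKN}. We also use the substitution of dual functions~\cite{Manners}, finitary martingale convergence~\cite{Tao} and weak regularity~\cite{FK}. The resulting sets are approximate relatives of hypergraph containers~\cite{BMS,ST}.

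\section{Preliminaries and Definitions}

A \emph{pattern} is a string $p\in(\Sigma\cup\{\ast\})^n$. It \emph{matches} $g\in\Sigma^n$ if $p[i]\in\{g[i],\ast\}$ for all $i$.

\begin{quote}
\PI{}:\\
\begin{tabular}{rp{0.65\textwidth}}
\textit{Instance:}& Disjoint sets $G,B\subseteq\Sigma^n$ and an integer $k$.\\
\textit{Question:}& Are there at most $k$ patterns that together match all of $G$, with none matching a string of $B$?
\end{tabular}
\end{quote}

We call $X\subseteq G$ \emph{$j$-separable} if $(X,B,j)$ is a yes-instance. For nonempty $X$, let $p_X$ be the pattern that keeps the symbols on which all of $X$ agrees and has $\ast$ elsewhere. Then $X$ is $1$-separable exactly when $p_X$ matches no bad string.

A hypergraph has \emph{rank} $r$ if its edges have between $2$ and $r$ vertices. A vertex set is \emph{independent} if it contains no edge, and a \emph{coloring} is a partition into independent sets. A vertex set $X$ is \emph{$(j,\eta)$-colorable} if $j$ independent sets cover all but at most $\eta|X|$ of its vertices. The uncovered vertices are \emph{outliers}.

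\begin{lemma}\label{lem:equiv}
For fixed $d$ and $d$-small $G$ and $B$, the $1$-separable subsets of $G$ are the independent sets of a polynomial-time computable hypergraph of rank $2d+1$. Conversely, the independent sets of any hypergraph of rank $d$ arise from a binary $d$-small instance.
\end{lemma}

\begin{proof}
Suppose $p_X$ matches $b\in B$, and take $g\in X$. At each of the at most $2d$ positions where $g$ and $b$ differ, some member of $X$ differs from $g$. These members and $g$ form a set $X'$ such that $p_{X'}$ matches $b$. So the minimal sets that are not $1$-separable have size at most $2d+1$.

For the converse, following~\cite{PV}, let $G$ be the unit vectors and $B$ the incidence vectors of the edges.
\end{proof}

Throughout, $V$ is a set of size $m$ and $\log$ has base $2$. We write $H$ for entropy and $I$ for mutual information. A function is \emph{bounded} if its values lie in $[-1,1]$. For a distribution $\nu$ on $V^r$, let $v=(v_1,\dots,v_r)$ be a sample and $\nu_i$ the law of $v_i$. For bounded functions $f=(f_1,\dots,f_r)$ on $V$, put
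\[
\Lambda_\nu(f)=\E\prod_i f_i(v_i),\qquad
D_i(f)(x)=\E\Big[\prod_{j\ne i}f_j(v_j)\,\Big|\,v_i=x\Big].
\]
A \emph{refinement} of $\nu$ is a random variable $Z$ with $m^{O(1)}$ values, jointly distributed with $v$. The \emph{piece} $\nu_z$ is the law of $v$ given $Z=z$, and its marginals are $\nu_{z,i}$.

\begin{definition}[Tame]
A distribution $\nu$ is \emph{$(c,c')$-tame} for a family $\F$ of bounded functions if the following holds. For every $i$ and all bounded $f_1,\dots,f_r$ with $|\Lambda_\nu(f)|\ge c$, some $\psi\in\F$ satisfies $|\E f_i(v_i)\psi(v_i)|\ge c'$.
\end{definition}

Implicit constants may depend on all fixed parameters. We assume that $m$ is large, since bounded instances can be solved directly. Distributions are stored as tables of rationals of polynomial bit length. Entropies, matrix exponentials and spectral decompositions are computed approximately; the estimates that use them leave room for this.

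We use three standard facts.
\begin{itemize}
\item[(F1)] Let $0<a<1$. If we can find an independent set of size $\Omega(|X|^a)$ in every $X\subseteq V$, then repeated removal gives a coloring with $O(m^{1-a})$ colors.
\item[(F2)] Let $\pi$ be a distribution on $V$ with all probabilities at most $1/s$, for an integer $s$. We can list $O(m)$ sets of size $s$ such that, for every $S\subseteq V$, one of them has at most a $\pi(S)$ fraction of its elements in $S$. To see this, lay intervals of lengths $s\pi(x)$ end to end, and take those hit by $u,u+1,\dots,u+s-1$ for uniform $u\in[0,1)$.
\item[(F3)] Fix a real $\kappa\ge2$. Suppose an $m$-vertex graph has maximum degree at most $\Delta$, where $\Delta\ge1$, and has an independent set of size $m/\kappa$. Then one of size $m\Delta^{-(1-2/\kappa)}/(\log m)^{O(1)}$ can be found in randomized polynomial time. This is due to~\cite{AK,KMS}; see Theorem~2.3 and Lemma~3.3 of~\cite{HNZ}.
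\end{itemize}

\section{Decomposition into Tame Pieces}

\begin{theorem}\label{thm:structure}
For all $r\ge2$ and $c,\eps\in(0,1)$ there is $c'>0$ with the following property. Given a distribution $\nu$ on $V^r$, we can compute in time $2^{O(m^\eps)}$ a refinement $Z$ and families $\F_z$ of $2^{O(m^\eps)}$ bounded functions such that
\begin{enumerate}
\item[(a)] $\sum_iH(v_i\mid Z)\ge 2H(v)-\sum_iH(v_i)-\eps\log m$, and
\item[(b)] with probability at least $1-c$, the piece $\nu_Z$ is $(c,c')$-tame for $\F_Z$.
\end{enumerate}
\end{theorem}

Put $\theta=\eps/(2r)$ and define the potential
\[
\Phi(\nu)=H(v)-(\tfrac12+\theta)\sum_iH(v_i).
\]
We will grow a tree of tuples from a vertex and divide its leaves into two groups. Either neither group says much about the root, or a refinement increases $\Phi$. In the first case, correlations with the root are bilinear forms of small norm, and such forms have a short list of approximations.

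\begin{definition}[Trees and leakage]
The \emph{$(i,t)$-tree} has a root site of type $i$. Each site of type $j$ and depth less than $t$ has $r-1$ children, one of each other type. The site and its children form a \emph{block}.

In a \emph{$\nu$-labeling}, the root gets a label $x\sim\nu_i$. The children of a site of type $j$ get labels drawn from $\nu$, conditioned on coordinate $j$ being the label of that site.

A \emph{split} partitions the leaves into two sets, possibly empty, with label vectors $A_1$ and $A_2$. Its \emph{leakage} is $I(x;A_1)+I(x;A_2)$. Let $\lambda_t(\nu)$ be the sum over $i$ of the least leakage of a split of the $(i,t)$-tree.
\end{definition}

The probability of a labeling is the product of the $\nu$-probabilities of its blocks, divided by the marginal probabilities of the sites lying in two blocks. Hence every block has law $\nu$, and we may generate the labeling by growing it outward from any block.

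\begin{lemma}\label{lem:split}
For every $\eta>0$ there is $t=t(r,\eta)$ such that every $\nu$ has a polynomial-time computable refinement $Y$ with
\[
\E\,\Phi(\nu_Y)-\Phi(\nu)\ge\tfrac{\theta}{2}\lambda_t(\nu)-\eta\log m.
\]
\end{lemma}

\begin{proof}
A \emph{system} $K=(K_1,\dots,K_r)$ consists of channels, that is, randomized maps, on the supports of $\nu_1,\dots,\nu_r$. Different uses of channels have independent randomness. Write $K\succeq K'$ if each $K_i'$ can be obtained by processing the output of $K_i$.

A \emph{mixture} of channels picks one at random, and outputs its index together with its output. Systems are mixed coordinatewise. The system $TK$ is defined as follows: on input $x$, its $i$th channel samples $v$ given $v_i=x$ and outputs $(K_j(v_j))_{j\ne i}$. Both operations preserve $\succeq$.

Measure information in units of $r\log m$, and put
\begin{gather*}
\sI(K)=\sum_iI(v_i;K_i(v_i)),\qquad
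\sJ(K,M)=\sum_iI(v_i;K_i(v_i),M_i(v_i)),\\
\sF(K)=I(v;K_1(v_1),\dots,K_r(v_r)).
\end{gather*}
All three lie in $[0,1]$. The function $\sJ$ is symmetric, and it is affine under mixtures in each argument.

\begin{claim}
If $K\succeq K'$ and $M\succeq M'$, then
\begin{gather}
0\le\sJ(K,M)-\sJ(K',M)\le\sJ(K,M')-\sJ(K',M')\le\sI(K)-\sI(K'),\label{eq:sub}\\
\sF(K)-\sF(K')\le\sJ(K,TK')-\sJ(K',TK').\label{eq:F}
\end{gather}
\end{claim}

Let $Y_i=K_i(v_i)$, and let $Y_i'$ be its processed version. The $i$th term of $\sJ(K,M)-\sJ(K',M)$ equals
\[
H(Y_i\mid Y_i',M_i(v_i))-H(Y_i\mid Y_i',v_i).
\]
It is nonnegative, and it can only grow when $M_i$ is processed or discarded. This proves~\eqref{eq:sub}. For~\eqref{eq:F}, conditional independence given $v$ yields
\[
I(v;Y\mid Y')\le\sum_i\big(H(Y_i\mid Y')-H(Y_i\mid Y_i',v_i)\big)=\sum_iI(v_i;Y_i\mid Y').
\]
The two ends of this inequality are the two sides of~\eqref{eq:F}, so the claim holds.

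Conditioning on $Y=(K_i(v_i))_i$ changes the expected potential by
\begin{equation}\label{eq:gain}
(\tfrac12+\theta)\sJ(K,TK)-\sF(K).
\end{equation}
We now construct a bounded list of systems, one of which makes this large.

Take an integer $w\ge6r/\eta$, and put $L=2w^2$ and $t=(2L+1)w$. Define systems $C_y^\tau$ for integers $y$ and $\tau\ge0$. For $y<-L$ they consist of identity channels, and for $y>L$ of constant channels. For $|y|\le L$, let $C_y^0$ be the identity and
\[
C_y^{\tau+1}=TM_y^\tau,
\]
where, for every $y$, the system $M_y^\tau$ is the uniform mixture of $C_{y+a}^\tau$ over $a=-w,\dots,w$. By induction, $C_y^\tau$ decreases under $\succeq$ in both $y$ and $\tau$.

The sum $\sum_{|y|\le L}\sI(C_y^\tau)$ lies in $[0,2L+1]$. So some $\tau<t$ satisfies
\begin{equation}\label{eq:still}
\sum_y\big(\sI(C_y^\tau)-\sI(C_y^{\tau+1})\big)\le1/w.
\end{equation}
Write $C_y=C_y^\tau$, $C_y'=C_y^{\tau+1}$ and $M_y=M_y^\tau$. Among the $w$ intervals of length $2w$ that tile $[-L,0]$, some interval $[q-w,q+w]$ satisfies
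\begin{equation}\label{eq:flat}
\sI(C_{q-w})-\sI(C_{q+w})\le1/w.
\end{equation}
Put $J_*=\sJ(C_{q-w},C_{q-w})$. By~\eqref{eq:sub}, \eqref{eq:still} and~\eqref{eq:flat},
\begin{equation}\label{eq:Jlow}
\sJ(M_q,TM_q)\ge\sJ(C_{q+w},C_q')\ge J_*-3/w.
\end{equation}

\begin{claim}
$\sF(M_q)\le J_*/2+2/w$.
\end{claim}

We have $\sF(M_y)=0$ for $y>L+w$, and $TM_y\succeq C_y'$ for all $y>q$. Applying~\eqref{eq:F}, \eqref{eq:sub} and~\eqref{eq:still} gives
\begin{align*}
\sF(M_q)&=\sum_{y>q}\big(\sF(M_{y-1})-\sF(M_y)\big)
\le\sum_{y>q}\big(\sJ(M_{y-1},C_y')-\sJ(M_y,C_y')\big)\\
&\le\frac1w+\sum_{y>q}\big(\sJ(M_{y-1},C_y)-\sJ(M_y,C_y)\big)\\
&=\frac1w+\frac1{2w+1}\sum_{y>q}\big(\sJ(C_{y-w-1},C_y)-\sJ(C_{y+w},C_y)\big).
\end{align*}
By~\eqref{eq:sub}, replacing every $C_{y-w-1}$ with $C_{y-w}$ decreases the last sum by at most $1$ in total. With $a_y=\sJ(C_{y-w},C_y)$, the sum then becomes
\[
\sum_{y>q}(a_y-a_{y+w})=a_{q+1}+\dots+a_{q+w}\le wJ_*.
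\]
This proves the claim. Together with~\eqref{eq:Jlow}, it shows that for $K=M_q$ the gain~\eqref{eq:gain} is at least
\[
\theta J_*-5/w\ge\theta\,\sI(C_0^t)-5/w.
\]

It remains to show $\lambda_t(\nu)\le2\sI(C_0^t)$ in our units. Give the root of the $(i,t)$-tree position $0$. Give each child the position of its parent plus an independent uniform step in $\{-w,\dots,w\}$. Put a leaf in the second set if its path from the root leaves $[-L,L]$ and first does so on the right. Put all other leaves in the first set.

The $i$th channel of $C_0^t$ reveals the steps of each path up to its first exit. It also reveals the labels at first exits on the left, and the labels of leaves whose paths never exit. From this output we can sample the remaining steps and $A_1$ without knowing $x$. So the expectation of $I(x;A_1)$ over the steps is at most the $i$th term of $\sI(C_0^t)$. Negating all steps turns the second set into a subset of the first, so the same bound holds for $A_2$. Some choice of steps therefore gives the required split.

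The algorithm tries all $M_q^\tau$ with $|q|\le L$ and $\tau<t$, and keeps the best.
\end{proof}

\begin{lemma}\label{lem:net}
Let $x\in V$, $A_1$ and $A_2$ be jointly distributed with $m^{O(1)}$ values. Let $2\le\rho\le m$, and fix $\xi\in(0,1)$. Let $\Ev$ be the event that the observed values satisfy $\Pr(A_j\mid x)\le\rho\Pr(A_j)$ for $j=1,2$. Then
\[
\Pr(\neg\Ev)\le\frac{I(x;A_1)+I(x;A_2)+2}{\log\rho}.
\]
Moreover, in time $m^{O(\rho^2\log m)}$ we can list bounded functions such that, for all bounded $g_1,g_2$, one of them is uniformly within $\xi$ of
\[
x\mapsto\E[\one_\Ev\, g_1(A_1)g_2(A_2)\mid x].
\]
\end{lemma}

\begin{proof}
The variable $\log(\Pr(A_j\mid x)/\Pr(A_j))$ has mean $I(x;A_j)$, and its negative part has mean less than $1$. Markov's inequality gives the first assertion.

By Cauchy--Schwarz, for each $x$ the displayed bilinear form in $g_1,g_2$ has norm at most $\rho$ on $L^2(A_1)\times L^2(A_2)$. Let $R_x$ be its matrix in orthonormal bases, and put
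\[
Q_x=\begin{pmatrix}0&R_x\\R_x^{\top}&0\end{pmatrix}\oplus(0).
\]
Our function is $x\mapsto\langle\omega,Q_x\omega\rangle$, where $\omega$ is $(g_1,g_2)/\sqrt2$ extended to a unit vector by the last coordinate.

For a symmetric matrix $S$, put $\psi_S(x)=\Tr(Q_xe^S)/\Tr e^S$. Start with $S=0$. While $\langle\omega,Q_x\omega\rangle-\psi_S(x)$ exceeds $\xi$ in absolute value for some $x$, add $\pm\mu Q_x$ to $S$. Here $\mu=\xi/(2\rho^2)$, and the sign is that of the error.

The quantity $\ln\Tr e^S-\langle\omega,S\omega\rangle$ is nonnegative and starts at $O(\log m)$. We use the Golden--Thompson inequality $\Tr e^{S+S'}\le\Tr(e^Se^{S'})$, and $e^u\le1+u+u^2$ for $|u|\le1$. They show that each step lowers the quantity by at least $\mu\xi-\mu^2\rho^2=\xi^2/(4\rho^2)$. So there are $O(\rho^2\log m)$ steps, each with at most $2m$ possibilities. List all the resulting functions $\psi_S$, clipped to $[-1,1]$.
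\end{proof}

An \emph{expression of type $i$} is either the symbol $f_i$, or $D_i$ applied to one expression of each other type. Given $\nu$ and $f$, it evaluates to a bounded function. It is \emph{$t$-deep} if every occurrence of a symbol lies under at least $t$ operators.

\begin{lemma}\label{lem:cs}
For all $i$ and $t$ there are a $t$-deep expression $W$ of type $i$ and a positive even integer $h=h(r,t)$ such that $\E f_i(v_i)W(v_i)\ge\Lambda_\nu(f)^h$ for all $\nu$ and all bounded $f$.
\end{lemma}

\begin{proof}
For $t=0$ take $W=f_i$ and $h=2$. For $t>0$, modify the tuple $f$ at each $j\ne i$ in turn, in two steps.

First replace $f_j$ by $g=D_j(f)$. The new value of $\Lambda_\nu$ is $\E g(v_j)^2$, which is at least the square of the old value. Next replace $g$ by the $(t-1)$-deep expression $W'$ of type $j$, evaluated at the current tuple. Since $D_j$ ignores entry $j$, the new value is $\E g(v_j)W'(v_j)$. By induction this is at least a fixed even power of the preceding value.

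At the end, every entry other than $f_i$ is $(t-1)$-deep. Let $W$ be $D_i$ of this tuple.
\end{proof}

We cannot yet combine these lemmas. The correlation given by Lemma~\ref{lem:cs} may be far smaller than $\Pr(\neg\Ev)$, so it might be carried entirely by $\neg\Ev$. To handle this we record the event $\Ev$ in a sequence of refinements.

Set $\delta=c\eps/10$ and $\rho=m^{\eps/4}$. Take $t$ from Lemma~\ref{lem:split} with $\eta=\theta\delta/4$. For each distribution and each $i$, fix a split of least leakage and its event $\Ev$.

Let $Z_0$ be constant, and suppose $Z_\ell$ has been defined. For every $i$ and every block $u$ of the $(i,t)$-tree, place $v$ on $u$ and grow a $\nu_{Z_\ell}$-labeling outward. Let the bit $\beta_{\ell,i,u}$ indicate whether this labeling lies in the event $\Ev$ of $\nu_{Z_\ell}$. Each new block is sampled by inverting its conditional distribution function at a fresh uniform real. These reals form a seed $U_\ell$, independent of $(v,Z_\ell)$. Only their positions among polynomially many breakpoints matter, so we may assume that $U_\ell$ has $m^{O(1)}$ values. Put
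\[
Z_{\ell+1}=\big(Z_\ell,\;U_\ell,\;(\beta_{\ell,i,u})_{i,u}\big).
\]
Each level adds an independent seed and $O(1)$ bits. Hence, for fixed $\ell$,
\begin{equation}\label{eq:cheap}
\E\,\Phi(\nu_{Z_\ell})\ge\Phi(\nu)-I(v;Z_\ell)\ge\Phi(\nu)-O(1).
\end{equation}

\begin{lemma}\label{lem:quiet}
There are constants $\ell_0$ and $c'>0$, depending only on $r,c,\eps$, with the following property. Call $\nu$ \emph{quiet} if $\E\lambda_t(\nu_{Z_\ell})\le\delta\log m$ for all $\ell\le\ell_0$. Every quiet $\nu$ is $(c,c')$-tame for a family computable in time $2^{O(m^\eps)}$.
\end{lemma}

\begin{proof}
Suppose $|\Lambda_\nu(f)|\ge c$. Fix $i$, and take $W$ and $h$ from Lemma~\ref{lem:cs}. Let $n_0$ be the number of blocks of the tree, and put
\[
c_0=(c/2)^h,\qquad \xi=\frac{c_0}{2(rn_0+2)}.
\]
For a subexpression $X$ of type $j$, let $X^\ell$ be its value at $v_j$ when evaluated in $\nu_{Z_\ell}$. If $X=D_j((X_a)_{a\ne j})$, then
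\[
X^\ell=\E\Big[\prod_{a\ne j}X_a^\ell\,\Big|\,v_j,Z_\ell\Big].
\]

\begin{claim}
For a suitable constant $\ell_0$, some $\ell<\ell_0$ satisfies $\|X^\ell-X^{\ell+1}\|_2\le\xi$ for all subexpressions $X$ of $W$.
\end{claim}

We prove more. Take a finite set of expressions closed under subexpressions, a tolerance $\zeta>0$ and a length $b$. Then, below a level depending only on these data, there are $b$ consecutive levels on which each expression varies by at most $\zeta$ in $L^2$.

Induct on the size of the set. Symbols do not vary at all. Otherwise remove a maximal expression $X=D_j((X_a)_a)$, and find $b\lceil9/\zeta^2\rceil$ consecutive levels on which the rest vary by at most $\zeta/(3r)$. Let $\Pi$ be the product of the $X_a$ at the first of these levels. On all of them, $X^\ell$ is within $\zeta/3$ of the martingale $\E[\Pi\mid v_j,Z_\ell]$. The squared norms of its increments sum to at most $1$. So on one of the $\lceil9/\zeta^2\rceil$ disjoint runs of $b$ levels, the martingale varies by at most $\zeta/3$, and $X$ by at most $\zeta$. This proves the claim.

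Fix such an $\ell$, and let $\beta$ be the bit $\beta_{\ell,i,u}$ for the block $u$ at the root. Quietness and Lemma~\ref{lem:net} give $\Pr(\beta=0)\le c/2$. The bit $\beta$ is a function of $Z_{\ell+1}$. Applying Lemma~\ref{lem:cs} in each piece of $Z_{\ell+1}$, and then Jensen's inequality, we get
\[
\E[\beta f_i(v_i)W^{\ell+1}]\ge\E[\beta\Lambda_{\nu_{Z_{\ell+1}}}(f)^h]
\ge\big(\E[\beta\Lambda_{\nu_{Z_{\ell+1}}}(f)]\big)^h\ge c_0.
\]
Thus $\E[\beta f_i(v_i)W^\ell]\ge c_0-\xi$.

Now sample $z\sim Z_\ell$ and a $\nu_z$-labeling of the tree. Since $W$ is $t$-deep, each site corresponds to a subexpression. Let the \emph{value} of the site be that subexpression, evaluated in $\nu_z$ at the site's label. We have just shown that
\[
\E[\one_\Ev f_i(x)\cdot\text{value of the root}]\ge c_0-\xi.
\]
Working from the top down, replace the value of each internal site by the product of the values of its children.

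\begin{claim}
Each replacement changes the expectation by at most $r\xi$.
\end{claim}

Let the site have type $j$ and expression $X=D_j((X_a)_a)$. Let $u$ be the block it forms with its children. Generate the labeling by placing $v$ on $u$ and using the seed $U_\ell$. Then $\one_\Ev=\beta_{\ell,i,u}$. The other unchanged factors involve no proper descendant of the site, so they are functions of $(v_j,Z_\ell,U_\ell)$. All unchanged factors are therefore bounded functions of $(v_j,Z_{\ell+1})$, and the change is at most
\[
\Big\|\E\Big[\prod_aX_a^\ell\,\Big|\,v_j,Z_{\ell+1}\Big]-X^\ell\Big\|_2
\le\sum_a\|X_a^\ell-X_a^{\ell+1}\|_2+\|X^{\ell+1}-X^\ell\|_2\le r\xi.
\]
This proves the claim.

After all replacements we have a product over the leaves, which for each $z$ has the form $g_1(A_1)g_2(A_2)$. Lemma~\ref{lem:net} supplies a listed function $\psi_z$ for each $z$, with
\[
\E f_i(v_i)\psi_{Z_\ell}(v_i)\ge c_0-(rn_0+2)\xi=c_0/2.
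\]
The seeds $U=(U_0,\dots,U_{\ell-1})$ are independent of $v$. Fix a value $\sigma$ of $U$ for which this inequality still holds. Given $\sigma$, the variable $Z_\ell$ has only $O(1)$ possible values. For one such value $z$, the function
\[
\psi(x)=\psi_z(x)\Pr(Z_\ell=z\mid v_i=x,\,U=\sigma)
\]
satisfies $\E f_i(v_i)\psi(v_i)\ge c'$, for a constant $c'>0$.

Let $\F$ consist of these functions for all $i$, $\ell$, $z$ and all listed $\psi_z$. It does not depend on $f$, and it has size $m^{O(\rho^2\log m)}\le2^{O(m^\eps)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Suppose a distribution is not quiet. Refine it by a level $Z_\ell$ that witnesses this, and refine each resulting piece by Lemma~\ref{lem:split}. By~\eqref{eq:cheap}, the expected potential rises by at least
\[
(\theta\delta/2-\theta\delta/4)\log m-O(1)\ge(\theta\delta/5)\log m.
\]
Start with constant $Z$. While the pieces that are not quiet have total probability greater than $c$, refine all of them in this way. Each round gains at least $(c\theta\delta/5)\log m$. Since $|\Phi|\le r\log m$, there are $O(1)$ rounds, and all tables have polynomial size. Lemma~\ref{lem:quiet} now gives~(b). For~(a), subadditivity of entropy gives
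\[
\tfrac12\sum_iH(v_i\mid Z)\ge\E\,\Phi(\nu_Z)\ge\Phi(\nu)\ge H(v)-\tfrac12\sum_iH(v_i)-\tfrac\eps2\log m.\qedhere
\]
\end{proof}

\section{Approximable Cases of Pattern Identification}

\subsection{Small Strings and Hypergraphs}

\begin{theorem}\label{thm:hyper}
Fix $k,r\ge2$ and $\eps>0$, and put
\[
b=\min\{2k-1,\;1+4r\lceil r\ln k\rceil\}.
\]
A $k$-colorable hypergraph of rank $r$ on $m$ vertices can be colored with $O(m^{1-1/b})$ colors in time $2^{O(m^\eps)}$. With $r=2d+1$ and polynomial-time preprocessing, the same bounds hold for the number of patterns in a $k$-separable instance with $d$-small strings.
\end{theorem}

The algorithm either finds a large independent set at once, or finds a large vertex set from which some color is almost absent. Tameness enters through the following lemma.

\begin{lemma}\label{lem:poor}
Let $\nu$ be $(c,c')$-tame for $\F$, and let $L_1,\dots,L_r\subseteq V$. We can list $(|\F|+2)^{O(1)}$ sets with the following property. For all $S\subseteq V$ and $\gamma\in(0,1)$, there are listed sets $P_i\subseteq L_i$ such that $\nu_i(S\cap P_i)\le\gamma\nu_i(P_i)$ and, for every $J\subseteq[r]$,
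\begin{equation}\label{eq:poor}
\Pr\big(v_i\in L_i\setminus P_i\text{ for all }i\in J,\ \ v_i\in S\text{ for all }i\notin J\big)\le\gamma^{-r}\big(\nu(S^r)+rc\big).
\end{equation}
\end{lemma}

\begin{proof}
Given a partition of $L_i$, let $\varphi_i$ equal the $\nu_i$-density of $S$ on each cell, and zero outside $L_i$. Start with one cell.

Suppose that $g=\one_{S\cap L_i}-\varphi_i$ gives $|\Lambda_\nu|\ge c$ when placed in argument $i$, for some bounded functions in the other arguments. Then $|\E g(v_i)\psi(v_i)|\ge c'$ for some $\psi\in\F$. Round $\psi$ to the nearest multiple of $c'$, and refine the partition by the rounded values. The rounded function still has correlation at least $c'/2$ with $g$. So, by Cauchy--Schwarz, $\E\varphi_i(v_i)^2$ rises by at least $(c')^2/16$. The process therefore stops after $O(1)$ steps.

Let $P_i$ be the union of the cells where $\varphi_i\le\gamma$. It is determined by $O(1)$ members of $\F$ and $O(1)$ further bits, so we can list all possibilities. For~\eqref{eq:poor}, use $\one_{L_i\setminus P_i}\le\varphi_i/\gamma$ for $i\in J$. Then replace each $\varphi_i$ by $\one_{S\cap L_i}$, which changes $\Lambda_\nu$ by at most $c$ each time.
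\end{proof}

Call $\nu$ \emph{$(C,\alpha)$-spread} if
\[
\Pr\big((v_i)_{i\in J}=u\big)\le C\alpha^{|J|-1}/m^{|J|}
\]
for all nonempty $J$ and all $u$. In particular, its marginal probabilities are at most $C/m$.

\begin{lemma}\label{lem:spread}
Given a hypergraph of fixed rank $r$ and a positive integer $\alpha\le m$, we can find in polynomial time either an independent set of size at least $\alpha/2$, or an $(r2^{r+1},\alpha)$-spread distribution on ordered edges of a single size.
\end{lemma}

\begin{proof}
Give each nonempty set $T$ of at most $r$ vertices the capacity $\alpha^{|T|-1}/m^{|T|}$. This bounds the total weight allowed on edges containing $T$. Raise the weight of each edge in turn until some subset of it is full. Let $w$ be the total weight. Then
\[
\sum_{T\text{ full}}(\alpha/m)^{|T|}\le\alpha2^rw.
\]
If $w\le2^{-r-1}$, sample vertices with probability $\alpha/m$ and delete one vertex from each full set in the sample. The result is independent and has expected size at least $\alpha/2$. The method of conditional expectations makes this deterministic.

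Otherwise, the edges of some size carry weight at least $2^{-r-1}/r$. Normalize their weights and order each edge arbitrarily.
\end{proof}

Given a refinement $Z$ and a threshold $s\in[1,m]$, put
\[
L_{z,i}=\{x:\nu_{z,i}(x)\le1/s\}.
\]
Coordinate $i$ is \emph{light} if $v_i\in L_{Z,i}$, and \emph{heavy} otherwise. A piece has at most $s$ heavy values in each coordinate, so
\[
H(v_i\mid Z)\le1+\log m-\Pr(i\text{ is heavy})\log(m/s).
\]
Now let $\nu$ on $V^r$ be $(C,\alpha)$-spread, with $\alpha\ge m^a$ for a fixed $a>0$. Then $H(v)\ge r\log m-(r-1)\log\alpha-\log C$. Take $Z$ from Theorem~\ref{thm:structure}, decreasing $\eps$ if needed so that $\eps\le a/2$. Part~(a) gives
\begin{equation}\label{eq:heavy}
\E[\#\text{heavy coordinates}]\cdot\log\frac ms
\le2(r-1)\log\alpha+\eps\log m+O(1)\le(2r-1)\log\alpha.
\end{equation}

\begin{lemma}\label{lem:one}
Fix $r\ge1$, $C,a,\eps>0$ and $\gamma\in(0,1)$. There is $\eta\in(0,1)$ with the following property. Let $\nu$ on $V^r$ be $(C,\alpha)$-spread, where $m^a\le\alpha\le\sqrt m$. In time $2^{O(m^\eps)}$ we can list distributions on $V$, with all probabilities $O(\alpha^2/m)$, such that every $S$ with $\nu(S^r)\le\eta$ has measure at most $\gamma$ under one of them.
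\end{lemma}

\begin{proof}
We induct on $r$. For $r=1$, list $\nu$ and take $\eta=\gamma$.

For $r\ge2$, put $p=1/(r2^{r+1})$. Let $\eta_0$ work for all shorter tuples with spread constant $C/p$. Put $\beta=\eta_0p/(3r)$, and choose $c,\eta>0$ so that
\[
c+r\beta+\gamma^{-r}(\eta+rc)<\eta_0p.
\]
Apply Theorem~\ref{thm:structure}, and use the threshold $s=m/\alpha^2$. By~\eqref{eq:heavy}, the expected number of light coordinates is at least $1/2$. So for some nonempty $J$, the event $E_J$ that exactly the coordinates in $J$ are light has probability at least $p$.

The list has two parts. First, for all $z$ and $i$, it contains $\nu_{z,i}$ conditioned on each set $P\subseteq L_{z,i}$ from Lemma~\ref{lem:poor} with $\nu_{z,i}(P)\ge\beta$. These distributions have probabilities at most $1/(\beta s)$. Second, if $J\ne[r]$, it contains the list for the law $\nu'$ of $(v_i)_{i\notin J}$ given $E_J$. This law is $(C/p,\alpha)$-spread.

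Let $\nu(S^r)\le\eta$, and take the sets $P_{z,i}$ for $S$ in every tame piece. If some $\nu_{z,i}(P_{z,i})\ge\beta$, the first part of the list succeeds. Otherwise, averaging~\eqref{eq:poor} over the pieces gives
\[
\Pr(E_J\text{ and }v_i\in S\text{ for all }i\notin J)\le c+r\beta+\gamma^{-r}(\eta+rc)<\eta_0p.
\]
This rules out $J=[r]$, and it shows that $\nu'(S^{r-|J|})<\eta_0$. So the second part succeeds.
\end{proof}

If all coordinates are often light together, we can remove many colors at once.

\begin{lemma}\label{lem:many}
Fix $r,j\ge2$, $C>0$ and $\eta'\in(0,1)$. There are $c,\eta>0$ such that the following holds for every fixed $c'>0$. Let $\nu$ be a distribution on ordered $r$-vertex edges of a $(j,\eta)$-colorable hypergraph, with marginal probabilities at most $C/m$. Suppose we are given a refinement $Z$, families $\F_z$ and a sufficiently large threshold $s$ such that
\begin{itemize}
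\item $\nu_Z$ is $(c,c')$-tame for $\F_Z$ with probability at least $1-c$, and
\item all coordinates are light with probability at least $1/2$.
\end{itemize}
In time polynomial in $m+\sum_z|\F_z|$ we can list sets of size $\Omega(s)$, one of which is $(\lfloor j(1-1/r)\rfloor,\eta')$-colorable.
\end{lemma}

\begin{proof}
Put $p=1/(4r2^j)$. Choose $\gamma,\eta>0$ with $C\eta+j\gamma\le\eta'p/2$, and then $c$ with $c+jrc\gamma^{-r}\le1/4$.

Let $S_1,\dots,S_j$ be the color classes. In each tame piece, take the sets $P^a_{z,i}\subseteq L_{z,i}$ that Lemma~\ref{lem:poor} gives for $S_a$. In other pieces let them be empty. Apply~\eqref{eq:poor} with $J=[r]$, noting that $\nu_z(S_a^r)=0$. With probability at least $1/4$, every color $a$ has a coordinate $i$ with $v_i\in P^a_{Z,i}$. In that event, one coordinate serves at least $\lceil j/r\rceil$ colors.

Hence there are a coordinate $i$ and a set $A$ of $\lceil j/r\rceil$ colors such that $P_z=\bigcap_{a\in A}P^a_{z,i}$ satisfies $\Pr(v_i\in P_Z)\ge p$. Let $S$ consist of the outliers and the classes with colors in $A$. Then $\Pr(v_i\in P_Z\cap S)\le C\eta+j\gamma\le\eta'p/2$. So for some $z$,
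\[
\nu_{z,i}(P_z)-\nu_{z,i}(P_z\cap S)/\eta'\ge p/2.
\]
The distribution $\nu_{z,i}$ conditioned on $P_z$ has probabilities at most $2/(ps)$, and it gives $S$ measure at most $\eta'$. Enumerate all $z$, $i$ and possible intersections of measure at least $p/2$, and apply~(F2) to each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyper}]
Put $\alpha=\lfloor m^{1/b}\rfloor$. By~(F1) it suffices to find an independent set of size $\Omega(\alpha)$. We proceed in rounds, starting from $X=V$. A round applies Lemma~\ref{lem:spread} to the hypergraph induced on $X$. If this gives an independent set, we are done. Otherwise it gives a spread distribution $\nu$ on edges of some size $r'\le r$. Suppose $X$ is $(j,\eta)$-colorable with $j\ge2$.

For $b=2k-1$, let $S$ consist of one color class and the outliers. An edge inside $S$ must contain an outlier, so $\nu(S^{r'})=O(\eta)$. Lemma~\ref{lem:one} and~(F2) give a list of sets of size $\Omega(|X|/\alpha^2)$. One of them is $(j-1,\eta')$-colorable, provided $\eta$ is small enough in terms of $\eta'$. We use $k-1$ rounds.

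For the other value of $b$, apply Theorem~\ref{thm:structure} and take $s=|X|/\alpha^{4r}$. By~\eqref{eq:heavy}, all coordinates are light with probability at least $1/2$. Lemma~\ref{lem:many} gives a list of sets of size $\Omega(s)$, one of which is $(\lfloor j(1-1/r)\rfloor,\eta')$-colorable. At most $\lceil r\ln k\rceil$ rounds leave one color.

In both cases we recurse on every listed set, which takes time $2^{O(m^\eps)}$ in total. The tolerances are chosen backward from the final value $1/(2r)$. By the choice of $b$, every threshold $s$ and every listed set has size $\Omega(\alpha)$, so the lemmas apply with $a=1/(2b)$.

Some final set $X$ is $(1,1/(2r))$-colorable. Each of its edges contains an outlier, so a maximal family of disjoint edges covers at most half of $X$. The remaining vertices are independent. The statement about strings follows from Lemma~\ref{lem:equiv}.
\end{proof}

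\subsection{Arbitrary Strings}

\begin{theorem}\label{thm:general}
Fix $k\ge2$ and $\eps>0$. Given a yes-instance $(G,B,k)$ of \PI{} of size $N$ with $|G|=m$, we can find a separating set of $O(m^{1-1/k^2}N^\eps)$ patterns in time $2^{O(N^\eps)}$.
\end{theorem}

Fix an integer $r\ge\max\{2,1/\eps\}$ and put $R=\lceil2N^{1/r}\rceil$. We reduce to hypergraphs of rank $r$. Since $r$ grows as $\eps$ shrinks, it is essential that the exponent $1/(2k-1)$ does not depend on $r$.

\begin{lemma}\label{lem:strings}
Let $1\le j\le k$, and let $\alpha$ be a positive integer. Given a $j$-separable set $X\subseteq G$ with $|X|\ge\alpha^{j^2}R^{j-1}$, we can find a $1$-separable subset of size $\Omega(\alpha)$ in time $2^{O(N^\eps)}$.
\end{lemma}

\begin{proof}
For $j=1$, return $X$. For $j\ge2$, put $\beta=\alpha^{2j-1}R$. A \emph{literal} $\ell$ is a condition $g[i]=\sigma$, where $\sigma$ occurs in the input. Let $X_\ell$ be the set of strings of $X$ that violate $\ell$. Call $\ell$ \emph{wide} if $|X_\ell|\ge|X|/\beta$, and \emph{narrow} otherwise.

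Fix a solution for $X$ with at most $j$ patterns, each matching some string of $X$. The algorithm tries both cases below and keeps the largest $1$-separable set it finds.

Suppose first that a pattern of the solution uses a wide literal $\ell$. Then the other patterns cover $X_\ell$, and $|X_\ell|\ge\alpha^{(j-1)^2}R^{j-2}$. So it suffices to recurse on $X_\ell$ for every wide $\ell$.

Now suppose that the solution uses only narrow literals. For $b\in B$, put
\[
\mathcal D_b=\{X_\ell:\ell\text{ is narrow and }b\text{ violates }\ell\}.
\]
Call $S\subseteq X$ \emph{safe} if, for every $b$, it is disjoint from some member of $\mathcal D_b$. A safe set is $1$-separable, since each bad string violates a literal common to all its members. Subsets of safe sets are safe, and the solution covers $X$ by $j$ safe sets.

For each $b$, build a search tree of subsets of $X$, starting from $\emptyset$. A set that meets every member of $\mathcal D_b$ is a \emph{complete} leaf. Any other set of size $r$ is a \emph{truncated} leaf. At every remaining set, choose a member of $\mathcal D_b$ disjoint from it, and branch by adding each element of that member. Complete leaves are unsafe. Every unsafe set contains a complete or truncated leaf, as we can follow the appropriate tree inside that set.

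There are at most $N(|X|/\beta)^r$ truncated leaves in all. Sample the strings of $X$ with probability $2\alpha^{2j-1}/|X|\le1$. The expected number of truncated leaves inside the sample is at most $N(2/R)^r\le1$. Deletion and conditional expectations give a set $X'$ of at least $\alpha^{2j-1}$ strings that contains none.

The complete leaves inside $X'$ form a hypergraph whose independent sets are exactly the safe subsets of $X'$. It is $j$-colorable and has rank $r$. The largest color class given by Theorem~\ref{thm:hyper} has size $\Omega(|X'|^{1/(2j-1)})=\Omega(\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For nonempty $X\subseteq G$, apply Lemma~\ref{lem:strings} with $j=k$ and $\alpha=\lfloor(|X|/R^{k-1})^{1/k^2}\rfloor$. If $\alpha=0$, take a single string instead. This gives a $1$-separable set $S$ of size $\Omega(|X|^{1/k^2}N^{-\eps})$. Starting from $X=G$, output $p_S$, remove $S$ and repeat. Halving $|X|$ takes $O(|X|^{1-1/k^2}N^\eps)$ patterns, and these bounds form a geometric series.
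\end{proof}

\subsection{Graphs}

Define $b_1=1$ and $b_k=1+(1-2/k)\,b_{\lfloor k/2\rfloor}$ for $k\ge2$. Then $b_2=1$ and $b_3=4/3$, and induction gives $b_k\le\log k$ for all $k\ge2$.

\begin{theorem}\label{thm:graph}
Fix $k\ge2$ and $\eps>0$. A $k$-colorable graph on $m$ vertices can be colored with $O(m^{1-1/b_k+\eps})$ colors in randomized time $2^{(\log m)^{O(1)}}$.
\end{theorem}

For graphs we can replace Theorem~\ref{thm:structure} by a decomposition with much smaller families.

\begin{lemma}\label{lem:graphpieces}
Fix $c,\delta\in(0,1)$. Consider a graph on $m$ vertices with maximum degree at most $\Delta$ and at least $m\Delta/4$ edges, where $\Delta\ge1$. In quasi-polynomial time we can compute a distribution $\nu$ on its ordered edges, a refinement $Z$ and families $\F_z$ such that
\begin{itemize}
\item the marginal probabilities of $\nu$ are at most $4/m$,
\item those of each $\nu_z$ are at most $16m^{2\delta}/\Delta$, and
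\item each $\nu_z$ is $(c,c/2)$-tame for $\F_z$.
\end{itemize}
\end{lemma}

\begin{proof}
We extract one piece at a time and delete its edges, as long as at least $m\Delta/8$ edges remain. Let $e(S)$ count the remaining edges inside $S$, and give $S$ the \emph{score} $e(S)/|S|^{1+\delta}$. Starting from $S=V$, pass to a subset of strictly larger score whenever one of the following candidates provides it.

The first candidates are the sets obtained by deleting one vertex. If none improves the score, every degree in $S$ is at least $e(S)/|S|$. The random walk $P$ on $S$ then has stationary distribution $\pi(x)=\deg(x)/(2e(S))\ge1/(2|S|)$. For $u\in S$, put
\[
p_{u,t}=P^t(\one_u/\pi(u)),\qquad t_0=\lceil(4/\delta)\ln\log(2m)\rceil.
\]
The other candidates are the upper level sets of $\max(p_{u,t},p_{u,t+1})$ for $u\in S$ and $t<t_0$. The search ends in polynomial time.

For the final $S$, let $(v_1,v_2)$ be a uniform ordered edge inside $S$. Every candidate $T$ satisfies
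\begin{equation}\label{eq:expand}
\Pr(v_1,v_2\in T)=\frac{e(T)}{e(S)}\le\Big(\frac{|T|}{|S|}\Big)^{1+\delta}\le4\pi(T)^{1+\delta}.
\end{equation}

\begin{claim}
Fix $u$, and put $R_t=\|p_{u,t}\|^2$ in $L^2(\pi)$. Then $R_{t+1}\le10R_t^{1-\delta/4}$ for $t<t_0$.
\end{claim}

Let $f=p_{u,t}$ and $g=Pf$. Both are nonnegative with mean $1$. Put $\tau=\sqrt{R_t}\ge1$ and $y=(\max(f,g)-\tau)^+$. Splitting each of $f$ and $g$ at height $\tau$ gives
\[
R_{t+1}=\langle g,Pf\rangle\le2\tau+\langle y,Py\rangle.
\]
The support of $y$ has measure at most $2/\tau$. Integrating~\eqref{eq:expand} over the level sets of $y^2$ gives
\[
\E\min(y(v_1),y(v_2))^2\le8\tau^{-\delta}\|y\|^2.
\]
Also $\E\max(y(v_1),y(v_2))^2\le2\|y\|^2$ and $\|y\|^2\le2R_t$. By Cauchy--Schwarz, $\langle y,Py\rangle\le8\tau^{-\delta/2}R_t$. The claim follows.

Since $R_0\le2m$, the claim gives $R_{t_0}\le2\cdot10^{4/\delta}$. Therefore
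\[
\Tr P^{2t_0}=\sum_u\pi(u)\|p_{u,t_0}\|^2=O(1).
\]
So $P$ has $O((4/c)^{2t_0})=(\log m)^{O(1)}$ eigenvalues of absolute value at least $c/4$.

Take a $(c/4)$-net of the unit ball in the span of their eigenvectors, and clip its members to $[-1,1]$. This is the family for the piece, and it has quasi-polynomial size. For bounded $f_2$, the function $Pf_2$ is within $c/2$ in $L^2(\pi)$ of some member $\psi$. Thus $|\langle f_1,Pf_2\rangle|\ge c$ implies $|\langle f_1,\psi\rangle|\ge c/2$. By symmetry, the piece is tame.

The score never decreased, so $S$ has average degree at least $\Delta'=\Delta m^{-\delta}/4$. Hence $2e(S)\ge(\Delta')^2$, and $\pi(x)\le\Delta/(\Delta')^2=16m^{2\delta}/\Delta$.

Finally, let $\nu$ be uniform on the ordered edges of all pieces, and let $Z$ name the piece. The pieces contain at least $m\Delta/8$ edges, so the marginal probabilities of $\nu$ are at most $4/m$.
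\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
We show by induction on $j$ that for every $\eps>0$ there is $\eta>0$ such that, in a $(j,\eta)$-colorable graph, we can find an independent set of size $\Omega(m^{1/b_j-\eps})$ within the stated time. The theorem then follows from~(F1).

For $j=1$, delete the vertices of a maximal matching. For $j\ge2$, put $b'=b_{\lfloor j/2\rfloor}$ and $\Delta=\lceil m^{b'/b_j}\rceil$. Take an edge-maximal spanning subgraph of maximum degree at most $\Delta$. Let $U$ be the set of vertices of degree less than $\Delta$ in it. By maximality, the subgraph contains every original edge inside $U$.

If $|U|\ge m/2$, then $U$ contains an independent set of size $(1-2\eta)|U|/j$. By~(F3) we find one of size
\[
m^{1-(b'/b_j)(1-2/j)-O(\eta)-o(1)}=m^{1/b_j-O(\eta)-o(1)}.
\]
Otherwise the subgraph has at least $m\Delta/4$ edges. Apply Lemma~\ref{lem:graphpieces} to it, and then Lemma~\ref{lem:many} with $r=2$ and $s=\Delta/(16m^{2\delta})$. We obtain quasi-polynomially many sets of size $\Omega(s)$. One of them is $(\lfloor j/2\rfloor,\eta')$-colorable in the original graph. Recursing on all of them gives an independent set of size $\Omega(s^{1/b'-\eps'})$.

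Choose $\delta$ and $\eps'$ small in terms of $\eps$, then $\eta'$ by induction, and finally $c$ and $\eta$. Both cases then give the required size.
\end{proof}

\section{Discussion}

\subsection{How Far Can the Exponents Be Improved?}

Let $e(k)$ be the infimum of the numbers $e$ for which a randomized quasi-polynomial algorithm colors all $k$-colorable graphs with $O(m^e)$ colors. Randomized graph products~\cite{BermanS} show that the logarithm in Theorem~\ref{thm:graph} cannot be improved without a complete collapse.

\begin{theorem}\label{thm:dichotomy}
Either $e(k)=0$ for every $k$, or $1-e(k)=\Theta(1/\log k)$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:graph} gives $1-e(k)\ge1/\log k$. Suppose $e(k_0)=2\gamma>0$. For $k\ge k_0$, put $L=\lfloor\log k/\log k_0\rfloor$. We show that $1-e(k)\le2/(\gamma L)$.

Assume otherwise. Given a $k_0$-colorable graph on $m$ vertices, sample $\lceil m^{\gamma L}\rceil$ independent uniform $L$-tuples of vertices. Join two samples if they are adjacent in some coordinate. The new graph is $k$-colorable, so our assumption lets us find an independent set of $\Omega(m^2)$ samples. Its $L$ projections are independent in the original graph.

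A product of $L$ sets of size at most $m^{1-\gamma}$ contains at most two samples in expectation. It contains at least $q=\lceil m^{3/2}\rceil$ samples with probability at most $2^q/q!$. There are at most $2^{mL}$ such products, so with high probability none contains $q$ samples. Hence some projection has more than $m^{1-\gamma}$ vertices. By~(F1), $e(k_0)\le\gamma$, a contradiction.
\end{proof}

Our algorithms also limit what hardness proofs can achieve. Assume the Exponential Time Hypothesis. Then for no fixed rank and no $\eps>0$ is it NP-hard to color $2$-colorable hypergraphs with $m^{2/3+\eps}$ colors. Likewise, for fixed $k$ and $\eps$, it is not NP-hard to find $m^{1-1/k^2}N^\eps$ patterns when $k$ suffice. In either case, a polynomial reduction followed by our algorithm with a sufficiently small $\eps$ would solve \textsc{3-Sat} in subexponential time.

\subsection{Ties to the Exact Problem}

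Lemma~\ref{lem:equiv} explains why approximation is needed even for small strings. Two-coloring hypergraphs of rank $3$ is NP-hard, so \PI{} is NP-hard with $k=2$, $|\Sigma|=2$ and $d=3$. Since $\mathsf W[3]\subseteq\mathsf{XP}$, the conjecture in~\cite{LMM} that the problem is $\mathsf W[3]$-complete for the parameter $k$ fails unless $\mathsf P=\mathsf{NP}$. This observation rests on~\cite{PV}, and we claim no novelty for it. In the other direction, dynamic programming over subsets of $G$ solves the problem exactly in time $3^mN^{O(1)}$.

\section{Conclusion and Future Directions}

When a fixed number of patterns suffices and the input has size polynomial in $m$, a fixed power of $m$ can be saved in time $2^{O(m^\eps)}$ for every $\eps>0$. Three questions remain.

\begin{itemize}
\item Can $k$-colorable graphs be colored with $m^{1-\Omega(1/\log k)}$ colors in polynomial time? Our only source of superpolynomial time is the enumeration of a space of polylogarithmic dimension.
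\item Can the families in Theorem~\ref{thm:structure} be computed in quasi-polynomial time? This would give the same running time in Theorems~\ref{thm:hyper} and~\ref{thm:general}.
\item Can the saving $1/k^2$ for arbitrary strings be raised to $\Omega(1/k)$, as for small strings?
\end{itemize}

\end{document}
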